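\documentclass[12pt]{amsart}

\usepackage{amssymb,amsmath,amsthm}
\usepackage{geometry}
\usepackage{enumitem}
\usepackage{hyperref}

\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}

\begin{document}

\title[Contraction Threshold for Superlinear Firing Rates]
{Bounds on the Contraction Threshold of Elephant-Reinforced
Galves--L\"ocherbach Networks with Superlinear Firing Rates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study how far the conditional Wasserstein contraction of Elephant-reinforced
Galves--L\"ocherbach networks extends beyond sublinear firing rates. Let the leak
be linear, let the rates $\phi_i$ be nondecreasing and $1$-Lipschitz with
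$\phi_i(x)/x^\kappa$ nonincreasing, and let $\rho$ bound the weighted ratio of
synaptic output to leak. For $\kappa=1$, contraction is known when $\rho<1$. For
every $\kappa\geq1$ and every prescribed reinforcement environment, we prove
size-independent contraction in a concave Wasserstein distance when
$\rho<1/(2^\kappa-1)$. This is optimal up to a factor polynomial in $\kappa$. For
every $\rho>2^{13}\kappa^42^{-\kappa}$ we construct finite networks, with
inhibition and unequal leak rates, that remember their initial state for a time
exponential in their size. They do so with independent fair synaptic signs, and
also under endogenous reinforcement started from a long balanced history. In
particular, and in contrast with Hawkes processes, no smallness condition on
$\rho$ alone implies size-independent stability.
\end{abstract}

\maketitle

\section{Introduction}

A network of spiking neurons is expected to forget its initial state quickly when
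its synapses are weak compared with the leak of the membrane potentials. For
nonlinear Hawkes processes this is made precise by Br\'emaud and Massouli\'e
\cite{BM}. Stability holds as soon as the matrix of integrated absolute
interactions, weighted by the Lipschitz constants of the firing rates, has
spectral radius smaller than one. No other feature of the rates is relevant. In
the Galves--L\"ocherbach model \cite{GL}, a neuron is also reset to zero when it
fires. Since the reset erases the past of the neuron, one might expect it to
improve stability. We show that it can destroy stability at arbitrarily weak
coupling, and we measure this effect in terms of the steepness of the rates.

Our starting point is the model of Papageorgiou \cite{P26}, in which the signs of
the synaptic updates received by each neuron follow the Elephant Random Walk of
Sch\"utz and Trimper \cite{ST}. It is proved in \cite[Section~5]{P26} that, in a
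prescribed reinforcement environment, the membrane potentials contract
exponentially in a weighted Wasserstein distance. There are two main hypotheses.
The first is the analogue of the Br\'emaud--Massouli\'e condition: a weighted
ratio $\rho$ of synaptic output to leak must be smaller than one. The second is a
compatibility condition between the firing rates and the reset. It turns out to be
equivalent to $\phi_i(x)/x$ being nonincreasing, so it excludes every rate that is
superlinear on some interval.

Related contraction estimates appear in \cite{P19} for infinite networks without
reinforcement. They also appear in \cite{NPS} for a finite reinforced model with
capped potentials, under a condition that deteriorates with the cap. Superlinear
rates have mostly been treated for homogeneous mean-field interaction. Fournier
and L\"ocherbach \cite{FL} proved propagation of chaos for power-like rates by
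means of a distance adapted to the rate. Cormier, Tanr\'e and Veltz \cite{CTV}
proved convergence to equilibrium of the limit equation for small coupling, with a
smallness that depends on the rate function and the drift. L\"ocherbach and
Monmarch\'e \cite{LM} obtained exponentially long lifetimes for finite excitatory
networks under a growth condition $x\phi'(x)\leq\kappa\phi(x)$, which is the
condition used here. Their networks are supercritical, that is, $\rho>1$. We are
not aware of an earlier example of exponentially long memory with $\rho<1$, nor of
a stability criterion for general synaptic graphs in terms of $\rho$ and
$\kappa>1$ alone.

Our first result, Theorem~\ref{thm:contraction}, replaces the compatibility
condition by the assumption that $\phi_i(x)/x^\kappa$ is nonincreasing for some
$\kappa\geq1$. In every prescribed environment it gives exponential contraction,
at a rate independent of the number of neurons, provided that
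\[
\rho<\frac1{2^\kappa-1}.
\]
For $\kappa=1$ this is the range of \cite{P26}. For $\kappa>1$ the distance of
\cite{P26} may increase, even for an isolated neuron, and we replace it by an
explicit concave one. Concave changes of distance are a familiar tool for
diffusions; see \cite{Eb}. The coupling itself is that of \cite{P26}.

We next show that the exponential loss in $\kappa$ cannot be avoided. A neuron
driven by regular pulses may fire at every second pulse, a phase locking that is
classical for integrate-and-fire models \cite{KHR}. With a rate of exponent
$\kappa$, the parity of the firing pulses is preserved for about $2^\kappa/\kappa$
pulses. One input that reverses the parity therefore displaces about
$2^\kappa/\kappa$ output spikes. We prove that these gains multiply along a chain
of neurons with well separated time scales, and that the driving pulses can be
produced by neurons that belong to no synaptic cycle.

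Finally, we close the chain into a loop. For every
$\rho>2^{13}\kappa^42^{-\kappa}$, Theorem~\ref{thm:memory} gives finite networks,
without external input, that stay in either of two distinct regimes for a time
exponential in their size. The critical value $\rho_c(\kappa)$ for
size-independent forgetting, defined in Section~\ref{sec:model}, thus satisfies
\[
\frac1{2^\kappa-1}\leq\rho_c(\kappa)\leq\frac{2^{13}\kappa^4}{2^{\kappa}}.
\]

Section~\ref{sec:model} describes the model and the threshold, and
Section~\ref{sec:contraction} proves the contraction theorem. The amplifying chain
is built in Section~\ref{sec:amplification} and made autonomous in
Section~\ref{sec:autonomous}. Section~\ref{sec:memory} contains the lower bound on
the duration of memory.

\begin{remark}
As in \cite{P26}, the contraction theorem concerns prescribed environments, and it
allows infinitely many neurons. The lower bound concerns finite networks with both
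excitatory and inhibitory synapses and with unequal leak rates. It holds for
independent fair signs. It also holds for the endogenous process, for every memory
parameter, when the initial reinforcement history is balanced and has length
proportional to the size of the network. We do not determine the polynomial factor
in $\rho_c(\kappa)$.
\end{remark}

\section{The Elephant--Galves--L\"ocherbach model with superlinear rates}
\label{sec:model}

The set $I$ of neurons is finite or equal to $\mathbb N$. Neuron $i$ has a
potential $X^i_t\geq0$, which follows
\[
\frac{d}{dt}X_t^i=-a_ig(X_t^i),\qquad a_i>0,
\]
between spikes, and it fires at rate $\phi_i(X^i_{t-})\geq0$. For $j\neq i$ we are
given amplitudes $w_{ij},v_{ij}\geq0$, and the set
$\mathcal N_i=\{j\neq i:w_{ij}+v_{ij}>0\}$ is finite. When $i$ fires, $X^i$ is
reset to $0$ and, independently for each $j\in\mathcal N_i$,
\[
X^j\longmapsto
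\begin{cases}
X^j+w_{ij}&\text{with probability }\theta_j,\\
(X^j-v_{ij})_+&\text{with probability }1-\theta_j,
\end{cases}
\qquad
\theta_j=\frac12+\frac{2p-1}{2}\,\frac{S^j_{t-}}{N^j_{t-}}.
\]
Here $p\in[0,1]$, $|S^j|\leq N^j$ and $0/0=0$. In the \emph{endogenous process},
each such update increases $N^j$ by one and adds its sign to $S^j$. In a
\emph{prescribed environment} $\eta$, the pair $(N_t,S_t)=\eta_t$ is a
deterministic c\`adl\`ag function, and $P^\eta_{0,t}$ denotes the transition
kernel of $X$. The \emph{neutral environment} is the one with $S\equiv0$, so that
all signs are independent and fair.

We assume throughout that $g$ is Lipschitz, that $g(0)=0$, and that for some
$k_1>0$ and all $0\leq x\leq y$,
\begin{equation}\label{eq:standing}
0\leq\phi_i(y)-\phi_i(x)\leq g(y)-g(x),\qquad g(y)-g(x)\geq k_1(y-x).
\end{equation}
Given weights $q_i>0$, set
\[
c_{ij}=\max\{w_{ij},v_{ij}\},\qquad
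c_i=\sum_{j\in\mathcal N_i}q_jc_{ij},\qquad
H(x,y)=\sum_{i\in I}q_i|x^i-y^i|.
\]
The state space is $\mathcal X_q=\{x\in\mathbb R_+^I:H(x,0)<\infty\}$. When $I$ is
infinite we also assume that
\begin{equation}\label{eq:infinite}
\sum_i\phi_i(0)<\infty,\qquad
\sup_i\Bigl(a_i+c_i+\frac{\operatorname{Lip}(\phi_i)}{q_i}\Bigr)<\infty,
\end{equation}
which follows from the hypotheses of \cite[Section~5]{P26}. After $l$ spikes we
have $H(X_t,0)\leq H(X_0,0)+l\sup_ic_i$. The total firing rate is then at most a
constant times $1+l$, so the process does not explode.

We write $W_{1,H}$ for the Wasserstein distance with cost $H$, and similarly for
other costs. The contraction theorem of \cite{P26} gives
\[
W_{1,H}(\mu P^\eta_{0,t},\nu P^\eta_{0,t})\leq e^{-dt}W_{1,H}(\mu,\nu),
\qquad d=k_1\inf_i\Bigl(a_i-\frac{c_i}{q_i}\Bigr),
\]
when $d>0$ and the rates satisfy the compatibility condition
\begin{equation}\label{eq:compatibility}
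x\bigl(\phi_i(y)-\phi_i(x)\bigr)\leq\phi_i(y)(y-x),\qquad0\leq x\leq y.
\end{equation}

\subsection{The growth exponent and the contraction threshold}

For $\kappa\geq1$, we say that a rate $\phi$ \emph{has exponent} $\kappa$ if
$\phi(x)/x^\kappa$ is nonincreasing on $(0,\infty)$. For Lipschitz $\phi$, this
means that $x\phi'(x)\leq\kappa\phi(x)$ almost everywhere. A rate of exponent
$\kappa$ also has every larger exponent.

\begin{lemma}\label{lem:kappa-one}
A nondecreasing Lipschitz rate satisfies \eqref{eq:compatibility} if and only if
it has exponent $1$.
\end{lemma}

\begin{proof}
Dividing \eqref{eq:compatibility} by $y-x$ and letting $y\downarrow x$ gives
$x\phi'(x)\leq\phi(x)$ almost everywhere. Conversely, $x\phi(y)\leq y\phi(x)$
implies $x(\phi(y)-\phi(x))\leq\phi(x)(y-x)\leq\phi(y)(y-x)$.
\end{proof}

Let $\mathfrak N(\kappa,\rho)$ be the class of finite weighted networks with
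$g(x)=x$ whose rates are nondecreasing, $1$-Lipschitz and of exponent $\kappa$,
and which satisfy
\begin{equation}\label{eq:rho}
a_i\geq1,\qquad c_i\leq\rho\,a_iq_i,\qquad i\in I.
\end{equation}
For a given network, the infimum over all weights of the values of $\rho$ allowed
by \eqref{eq:rho} is the spectral radius of the matrix $(c_{ij}/a_j)$. If
$\rho<1$, then $d\geq1-\rho>0$.

Consider the truncated distance
\[
H_*(x,y)=\sum_iq_i\min\{|x^i-y^i|,a_i\}\leq H(x,y).
\]
We say that $\mathfrak N(\kappa,\rho)$ \emph{forgets uniformly} if there is a
function $\omega$, with $\omega(t)\to0$ as $t\to\infty$, such that
\begin{equation}\label{eq:uniform}
W_{1,H_*}(\delta_xP^\eta_{0,t},\delta_yP^\eta_{0,t})\leq\omega(t)H(x,y)
\end{equation}
for all networks in the class, all prescribed environments, and all $x,y,t$. This
is much weaker than exponential contraction. We define
\[
\rho_c(\kappa)=\sup\{\rho\geq0:\mathfrak N(\kappa,\rho)\text{ forgets uniformly}\}.
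\]
In these terms, the estimate of \cite{P26} gives $\rho_c(1)\geq1$.

\section{Conditional Wasserstein contraction for rates of exponent
\texorpdfstring{$\kappa$}{kappa}}
\label{sec:contraction}

Fix $\kappa\geq1$ and define
\[
A=2^\kappa-1,\qquad\gamma=\frac{\kappa}{2A},\qquad
\psi(r)=
\begin{cases}
r,&0\leq r\leq1,\\[1mm]
\dfrac{2^\kappa r^\gamma-1}{A},&r\geq1.
\end{cases}
\]

\begin{lemma}\label{lem:psi}
We have $A\geq\kappa$ and $\psi'(1+)\leq1/\kappa$. The function $\psi$ is
increasing, concave and $1$-Lipschitz, and $r\psi'(r)\geq\gamma\psi(r)$ for $r>1$.
\end{lemma}

\begin{proof}
As functions of $\kappa\in[0,\infty)$, both $2^\kappa-1$ and
$\sqrt2\,(2^{\kappa/2}-2^{-\kappa/2})$ are convex, vanish at $0$ and equal $1$ at
$1$. Hence both are at least $\kappa$ when $\kappa\geq1$. The first inequality
gives $A\geq\kappa$ and $\gamma\leq1/2$. The second gives
$\kappa^22^\kappa\leq2A^2$, that is, $\psi'(1+)=2^\kappa\gamma/A\leq1/\kappa$. The
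remaining assertions follow from the formula for $\psi$.
\end{proof}

It follows that
\[
H_\kappa(x,y)=\sum_iq_ia_i\,\psi\Bigl(\frac{|x^i-y^i|}{a_i}\Bigr)
\]
is a distance on $\mathcal X_q$ and that $H_*\leq H_\kappa\leq H$.

For $x\geq0$ and $r>0$, set
\[
\pi(x,r)=1-\Bigl(\frac{x}{x+r}\Bigr)^\kappa.
\]
If two coupled copies of a neuron have potentials $x$ and $x+r$, then $\pi(x,r)$
bounds the probability that a spike of the higher copy is not shared by the lower
one. Such a spike changes their distance from $r$ to $x$. The next inequality
controls this change.

\begin{lemma}\label{lem:key}
For all $x\geq0$ and $r>0$,
\[
\psi(x)+\frac1A-\frac{\psi(r)}{\pi(x,r)}\leq\mathbf 1_{\{r\leq1\}}.
\]
\end{lemma}

\begin{proof}
Suppose first that $r\leq1$. Bernoulli's inequality gives
$\pi(x,r)\leq\kappa r/(x+r)$, so that $\psi(r)/\pi(x,r)\geq x/\kappa$. By
Lemma~\ref{lem:psi}, the concave function $\psi(x)-x/\kappa$ is maximal at $x=1$.
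The left-hand side is therefore at most $1-1/\kappa+1/A\leq1$.

Suppose now that $r>1$. Since $A\psi(r)=2^\kappa r^\gamma-1\geq Ar^\gamma$, it
suffices to prove that
\begin{equation}\label{eq:key-large}
\pi(x,r)\bigl(A\psi(x)+1\bigr)\leq Ar^\gamma.
\end{equation}
This is clear for $x=0$. For $x>0$ we have $\pi(x,r)=\exp f(\log(x/r))$, where
\[
f(s)=\log\bigl(1-(1+e^{-s})^{-\kappa}\bigr).
\]
The distribution function $(1+e^{-s})^{-\kappa}$ has the log-concave density
$\kappa e^{-s}(1+e^{-s})^{-\kappa-1}$. The tail function of a log-concave density
is log-concave \cite{Pr}, so $f$ is concave. Moreover,
\[
e^{f(0)}=A2^{-\kappa},\qquad f'(0)=-\gamma.
\]

If $x\geq1$, the tangent at $0$ gives $\pi(x,r)\leq A2^{-\kappa}(r/x)^\gamma$.
Since $A\psi(x)+1=2^\kappa x^\gamma$, we obtain \eqref{eq:key-large}.

If $0<x<1$, we use $f'\geq-\gamma$ on $(-\infty,0]$, which gives
$\pi(x,r)\leq r^\gamma\pi(x,1)$. With $t=x/(1+x)\leq1/2$,
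\[
\pi(x,1)(Ax+1)=\frac{1-t^\kappa}{1-t}\,\bigl(1+(A-1)t\bigr).
\]
Both factors are nondecreasing in $t$, the first by convexity of $t^\kappa$. At
$t=1/2$ their product equals $A$. This proves \eqref{eq:key-large}.
\end{proof}

We couple two copies of the network in the same environment $\eta$ as in
\cite{P26}. At the state $(x,y)$, neuron $i$ fires in both copies, with the same
signs, at rate $\phi_i(x^i)\wedge\phi_i(y^i)$. It fires only in the copy with the
larger rate at rate $|\phi_i(x^i)-\phi_i(y^i)|$. Let $\mathcal L^\eta_{2,t}$ be the
extended generator of this coupling, with right derivatives along the flow, and
set
\[
d_\kappa=k_1\inf_i\Bigl(\frac{a_i}{2^\kappa-1}-\frac{c_i}{q_i}\Bigr).
\]

\begin{lemma}\label{lem:generator}
If every $\phi_i$ has exponent $\kappa$ and $d_\kappa>0$, then
$\mathcal L^\eta_{2,t}H_\kappa\leq-\frac12d_\kappa H_\kappa$.
\end{lemma}

\begin{proof}
Write $\mathcal L^\eta_{2,t}H_\kappa(x,y)=\sum_iq_ia_i\Gamma_i$, where the $i$-th
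term collects the flow of coordinate $i$ and the spikes of neuron $i$. A common
synaptic update does not increase $|x^j-y^j|$. Hence $\Gamma_i\leq0$ if $x^i=y^i$,
and by symmetry we may suppose that $x^i<y^i$. Put
\[
r=\frac{y^i-x^i}{a_i},\quad\bar x=\frac{x^i}{a_i},\quad
\rho_i=\frac{c_i}{a_iq_i},\quad
\Delta_\phi=\phi_i(y^i)-\phi_i(x^i),\quad\Delta_g=g(y^i)-g(x^i).
\]

The flow contributes $-\psi'(r-)\Delta_g$ to $\Gamma_i$, and simultaneous spikes
contribute at most $-\phi_i(x^i)\psi(r)$. An unmatched spike replaces $r$ by
$\bar x$. Since $\psi$ is $1$-Lipschitz, it increases the postsynaptic terms of
$H_\kappa$ by at most $c_i$. Therefore
\[
\Gamma_i\leq-\psi'(r-)\Delta_g+\Delta_\phi\bigl(\psi(\bar x)+\rho_i\bigr)
-\phi_i(y^i)\psi(r).
\]
As $\phi_i$ has exponent $\kappa$, we have
$\Delta_\phi\leq\pi(\bar x,r)\phi_i(y^i)$. Lemma~\ref{lem:key} now gives
\[
\Gamma_i\leq-\psi'(r-)\Delta_g+\Delta_\phi\bigl(\mathbf 1_{\{r\leq1\}}-e_i\bigr),
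\qquad e_i=\frac1A-\rho_i\in(0,1].
\]

By \eqref{eq:standing}, $\Delta_\phi\leq\Delta_g$ and $\Delta_g\geq k_1a_ir$. If
$r\leq1$, then
\[
\Gamma_i\leq-e_i\Delta_g\leq-k_1a_ie_i\,r\leq-d_\kappa\psi(r).
\]
If $r>1$, then Lemma~\ref{lem:psi} and $\gamma\geq1/(2A)$ give
\[
\Gamma_i\leq-k_1a_i\,r\psi'(r)\leq-k_1a_i\gamma\,\psi(r)\leq-\tfrac12d_\kappa\psi(r).
\]
Summing over $i$ completes the proof.
\end{proof}

\begin{theorem}\label{thm:contraction}
Assume \eqref{eq:standing}, and also \eqref{eq:infinite} if $I$ is infinite.
Suppose that every $\phi_i$ has exponent $\kappa$ and that $d_\kappa>0$. Then, for
every prescribed environment $\eta$, all probability measures $\mu,\nu$ on
$\mathcal X_q$ and all $t\geq0$,
\[
W_{1,H_\kappa}(\mu P^\eta_{0,t},\nu P^\eta_{0,t})
\leq e^{-d_\kappa t/2}\,W_{1,H_\kappa}(\mu,\nu).
\]
\end{theorem}

\begin{proof}
Start the coupling $(X,\widehat X)$ from $(x,y)$, and let $\tau_l$ be the time of
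its $l$-th spike. Up to $\tau_l$, both copies stay in an $H$-bounded set. On this
set the total jump rate, the function $H_\kappa$ and its jumps are bounded, and
$H_\kappa$ is Lipschitz in time along the flow. Dynkin's formula and
Lemma~\ref{lem:generator} give
\[
\E\Bigl[e^{d_\kappa(t\wedge\tau_l)/2}
H_\kappa(X_{t\wedge\tau_l},\widehat X_{t\wedge\tau_l})\Bigr]\leq H_\kappa(x,y).
\]
Neither copy explodes, so $\tau_l\to\infty$. Fatou's lemma yields
$\E H_\kappa(X_t,\widehat X_t)\leq e^{-d_\kappa t/2}H_\kappa(x,y)$. It remains to
integrate against a coupling of $\mu$ and $\nu$ and to take the infimum.
\end{proof}

\begin{remark}
For $\kappa>1$ the distance $H$ cannot be kept. Consider one isolated neuron with
$a=q=1$ and $g(x)=x$, whose rate has exponent $\kappa$ and violates
\eqref{eq:compatibility} at some $x<y$. Let $s_x(t)$ be the probability of no spike
up to time $t$, starting from $x$. The $W_{1,H}$ distance between the laws started
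from $x$ and $y$ is
\[
e^{-t}\bigl[x\bigl(s_x(t)-s_y(t)\bigr)+(y-x)s_y(t)\bigr].
\]
Its derivative at $t=0$ is $-(y-x)+[x(\phi(y)-\phi(x))-\phi(y)(y-x)]$. Replacing
$(\phi,x,y)$ by $(\sigma\phi(\cdot/\sigma),\sigma x,\sigma y)$ multiplies the first
term by $\sigma$ and the bracket by $\sigma^2$. The derivative is thus positive
for large $\sigma$.
\end{remark}

\section{Amplification by the reset}
\label{sec:amplification}

From now on $g(x)=x$, and all rates are bounded, nondecreasing and $1$-Lipschitz.
In this section and the next, the environment is neutral. We say that $i$
\emph{excites} $j$ with amplitude $w$ if $(w_{ij},v_{ij})=(w,0)$, and that it
\emph{inhibits} $j$ with amplitude $v$ if $(w_{ij},v_{ij})=(0,v)$. In either case a
spike of $i$ is \emph{effective} at $j$ with probability $1/2$, and otherwise
leaves $X^j$ unchanged.

A \emph{driven neuron} is a neuron with $\phi(0)=0$, started from $0$, which is
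subject to two influences. The first is a finite deterministic list of
\emph{kicks} $(t_l,\xi_l)$, at distinct positive times, acting by
$X\mapsto(X+\xi_l)_+$. The second is an input spike train, which inhibits the
neuron with a fixed amplitude.

To \emph{accelerate} a neuron or a network by a factor $\sigma\geq1$ is to multiply
all leak rates, amplitudes and kick sizes by $\sigma$, to divide the kick times by
$\sigma$, and to replace each rate $\phi$ by $\sigma\phi(\cdot/\sigma)$. This turns
$X_t$ into $\sigma X_{\sigma t}$. It preserves the Lipschitz constants, the
exponents and the ratios $c_{ij}/a_j$.

\subsection{The gain of a single neuron}

A \emph{cell} is a driven neuron with leak rate $1$, input amplitude $D$ and kicks
in an interval $(0,T]$, together with a finite union of intervals $O\subset(0,T]$.
We require that $\phi(x)\geq1$ for large $x$. We also require that the last kick
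occurs at time $T$, is negative, and has size at least the sum of the positive
kicks. Whatever the input, the potential then vanishes at time $T$, and the number
of spikes is at most the number of kicks.

Let $z$ be the mean number of spikes in $O$ without input. Let $z(s)$ be the same
mean when the input is a single spike at time $s$. The \emph{gain} of the cell is
\[
G=\frac1T\int_0^T\bigl(z-z(s)\bigr)\,ds.
\]

The \emph{elementary cell} has $\phi(x)=\min\{x,1\}$, $D=1$, $T=2$, $O=(0,2]$, and
the kicks $(1,1)$ and $(2,-1)$. For this cell $z(s)=z$ when $s<1$, and for $0<r<1$,
\[
z-z(1+r)=\tfrac12\bigl[\exp(e^{-r}-1)-\exp(e^{-1}-1)\bigr]\geq0.
\]
The right-hand side exceeds $1/10$ when $r\leq1/4$. The gain $G_0$ of the
elementary cell therefore satisfies $G_0\geq1/80$.

Set
\[
\overline\rho(\kappa)=2^{13}\kappa^42^{-\kappa}.
\]

\begin{lemma}\label{lem:cell}
For every $\kappa\geq1$ there is a cell whose rate has exponent $\kappa$ and for
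which $G>0$ and $D/G\leq\overline\rho(\kappa)$.
\end{lemma}

\begin{proof}
For $1\leq\kappa\leq11$ we have $\overline\rho(\kappa)\geq2^{12}$, and the
elementary cell suffices. Let $\kappa\geq11$, and let $M$ be the largest even
integer not exceeding $2^\kappa/(64\kappa)$. Then $M\geq2^\kappa/(128\kappa)$. Put
\[
\tau=\frac1\kappa,\qquad D=2\kappa^3,\qquad
\phi(x)=2\kappa^2\min\{(x/D)^\kappa,1\},\qquad\xi=\frac{D}{1+e^{-\tau}}.
\]
The rate $\phi$ is $1$-Lipschitz and has exponent $\kappa$. We give a kick $\xi$ at
each of the times $\tau,2\tau,\dots,M\tau$, and a kick $-MD$ at $T=(M+1)\tau$. For
$0\leq l\leq M$, call $[l\tau,(l+1)\tau)$ the $l$-th slot. Let $O$ be the union of
the slots $2,4,\dots,M$. Each slot contains at most one spike, so $O$ contains at
most $M/2$ spikes.

Call a slot \emph{low} if it begins with potential $\xi$, and \emph{high} if it
begins with potential $D=\xi e^{-\tau}+\xi$. In the absence of input and spikes,
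the integrated firing rate over a high slot is
\[
\Lambda=2\kappa^2\int_0^\tau e^{-\kappa t}\,dt=2(1-e^{-1})\kappa\in[\kappa,2\kappa].
\]
Since $1+e^{-\tau}\geq2e^{-\tau/2}$, the integrated rate over a low slot is
\[
\Lambda(1+e^{-\tau})^{-\kappa}\leq2\kappa\,e^{1/2}\,2^{-\kappa}\leq4\kappa2^{-\kappa}.
\]
An \emph{error} is a low slot with a spike, or a high slot with neither a spike nor
an effective input. Given the past, each slot is an error with probability at most
$\max\{4\kappa2^{-\kappa},e^{-\kappa}\}=4\kappa2^{-\kappa}$. The probability that
some error occurs is thus at most $4\kappa2^{-\kappa}M\leq1/16$.

Without input and without errors, the odd slots are low and the neuron fires in
every slot of $O$. Hence $z\geq M/2-M/32$.

Suppose that one effective input arrives in an odd slot $l$ and that no error
occurs. The input sets the potential to $0$. From then on the even slots are low
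and the odd slots are high, so exactly $(l-1)/2$ spikes fall in $O$. Allowing for
errors, the mean number of spikes in $O$ is at most $(l-1)/2+M/32$. For an
effective input in an even slot we use the bound $M/2$.

An input is effective with probability $1/2$. For $s$ in slot $l$ we obtain
\[
2\bigl(z-z(s)\bigr)\geq\frac{M-l+1}{2}\,\mathbf 1_{\{l\text{ odd}\}}-\frac M{16}.
\]
Averaging over the $M+1$ slots gives
\[
2G\geq\frac{M(M+2)}{8(M+1)}-\frac M{16}\geq\frac M{16}.
\]
Therefore $D/G\leq64\kappa^3/M\leq2^{13}\kappa^42^{-\kappa}$.
\end{proof}

\subsection{Multiplication of gains along a chain}

A \emph{driven chain} is a sequence of driven neurons $1,\dots,n+1$, with
independent noises, in which the spike train of neuron $k$ is the input of neuron
$k+1$. The input of neuron $1$ is the \emph{external input}, and neuron $n+1$ is
the \emph{output neuron}. Let $\lambda_k^0(t)$ be the mean firing rate of neuron
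$k$ when there is no external input. Let $\lambda_k^1(t)$ be its mean firing rate
when the external input is one spike at a uniform time in $(0,1]$.

\begin{proposition}\label{prop:chain}
Consider a cell of exponent $\kappa$ with input amplitude $D$ and gain $G>0$, and
let $n$ be odd. There is a driven chain, with rates of exponent $\kappa$ and leak
rates $a_k\geq1$, such that:
\begin{enumerate}[label=\textnormal{(\roman*)}]
\item the input amplitude of neuron $k$ is $Da_k$ for $k\leq n$, and $a_{n+1}$ for
$k=n+1$;
\item all kicks occur in $(0,1]$, no neuron fires after time $1$, and
$\phi_k(x)\geq1$ for all $k$ and all large $x$;
\item the output neuron satisfies
\[
\Sigma:=\int_0^1e^{-t}\bigl(\lambda^1_{n+1}(t)-\lambda^0_{n+1}(t)\bigr)\,dt
\geq\frac{G^n}{160}.
\]
\end{enumerate}
\end{proposition}

\begin{proof}
We regard the external input as neuron $0$, with $\lambda_0^0=0$ and
$\lambda_0^1=1$ on $E_0=(0,1]$. We construct the neurons one after another,
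together with finite unions of intervals $E_k\subset(0,1]$, and we follow the
quantities
\[
\Sigma_k=\int_{E_k}e^{-t}\bigl(\lambda_k^1(t)-\lambda_k^0(t)\bigr)\,dt,
\qquad\Sigma_0=1-e^{-1}>\frac12.
\]

Suppose that the neurons up to $k$ and the set $E_k$ are fixed. For $\sigma\geq1$,
divide time into \emph{frames} $((l-1)h,lh]$ of length $h=T/\sigma$. Let neuron
$k+1$ be the cell accelerated by $\sigma$, with its kicks repeated in every frame
contained in $E_k$ and with no other kicks. Let $E_{k+1}$ be the union of the
rescaled copies of $O$ in these frames.

Let $B$ be such a frame, and let $\zeta$ be the set of spikes of neuron $k$ in $B$.
Neuron $k+1$ starts $B$ at potential $0$. Given its input, the mean of the sum of
$e^{-t}$ over its spike times $t\in B\cap E_{k+1}$ is therefore a function
$f_B(\zeta)$. This function is bounded by the number of kicks of the cell. For
either external input,
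\[
\E\bigl[|\zeta|\,\mathbf 1_{\{|\zeta|\geq2\}}\bigr]=O(h^2),
\]
because neuron $k$ has a bounded rate or, for $k=0$, at most one spike. Here and
below the constants do not depend on $B$ or $\sigma$. Hence, for $\iota=0,1$,
\[
\int_{B\cap E_{k+1}}e^{-t}\lambda^\iota_{k+1}(t)\,dt
=f_B(\emptyset)+\int_B\lambda_k^\iota(s)\bigl(f_B(\{s\})-f_B(\emptyset)\bigr)\,ds
+O(h^2).
\]
Extend $z(\cdot)$ periodically, with period $T$. For $s\in B$,
\[
f_B(\{s\})-f_B(\emptyset)=e^{-s}\bigl(z(\sigma s)-z\bigr)+O(h).
\]
There are $O(1/h)$ frames in $E_k$, and they cover $E_k$ up to a set of measure
$O(h)$. Subtracting the two identities and summing over the frames, we get
\[
\Sigma_{k+1}=\int_{E_k}e^{-s}\bigl(\lambda_k^1(s)-\lambda_k^0(s)\bigr)
\bigl(z(\sigma s)-z\bigr)\,ds+O(h).
\]
As $\sigma\to\infty$, the bounded periodic functions $z(\sigma\,\cdot)-z$ converge
weakly$^*$ in $L^\infty$ to their mean $-G$. Thus $\Sigma_{k+1}\to-G\,\Sigma_k$.

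We perform this step $n$ times with the given cell and then once with the
elementary cell, each time with $\sigma$ large enough. Since $n$ is odd, we can
achieve
\[
\Sigma_{n+1}\geq\tfrac12G_0G^n\geq G^n/160.
\]
For the elementary cell $O=(0,T]$, so the output neuron never fires outside
$E_{n+1}$. Hence $\Sigma=\Sigma_{n+1}$. Properties (i) and (ii) hold by
construction.
\end{proof}

For $\eps>0$, let $\lambda_-=\lambda^0_{n+1}$, and let $\lambda_+$ be the mean rate
of the output neuron when the external input is a Poisson process of rate $\eps$.
Set
\[
b_\pm=\int_0^1e^{-t}\lambda_\pm(t)\,dt.
\]
The output rate is bounded. Conditioning on the number of inputs in $(0,1]$
therefore gives
\begin{equation}\label{eq:response}
b_+-b_-=\eps\Sigma+O(\eps^2)\qquad\text{as }\eps\to0.
\end{equation}

\section{Autonomous realization of the driven chain}
\label{sec:autonomous}

Fix a chain given by Proposition~\ref{prop:chain}. We now replace its kicks by the
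spikes of auxiliary neurons, which restart the chain at the times of a Poisson
process. These neurons receive nothing from the chain. For this reason their large
amplitudes will not affect the value of $\rho$.

We use the following construction of the dynamics. Neuron $i$ has its own
unit-intensity Poisson measure on $\mathbb R_+\times[0,\sup\phi_i]$, and it fires
at the points of height at most $\phi_i(X^i_{t-})$. Every point carries
independent uniform marks, one for each postsynaptic neuron $j$. The sign at $j$
is positive when the mark is at most $\theta_j$. An \emph{external input of
intensity} $u_t\in[0,\eps]$ consists of the points of height at most $u_t$ of a
further marked Poisson measure on $\mathbb R_+\times[0,\eps]$. The process $u$ may
be any process that is predictable for the filtration generated by these measures
and by any additional independent Poisson measures. We set
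\[
U_-=[0,3\eps^2],\qquad U_+=[\eps-3\eps^2,\eps],\qquad L=\eps^{-2}.
\]

Consider a neuron with leak rate $a$ and potential $0$ at time $t_0$. Let $F$ be
the cumulative sum of the signed increments that it receives, before truncation
at zero. By induction on the jumps, its potential until its next spike is
\begin{equation}\label{eq:lindley}
X_t=\sup_{t_0\leq s\leq t}\int_{(s,t]}e^{-a(t-r)}\,dF(r).
\end{equation}
We use \eqref{eq:lindley} as the definition of the potential for any c\`adl\`ag $F$
of bounded variation. Integration by parts shows that changing $F$ by at most
$\delta$ in supremum norm changes $X$ by at most $2\delta$.

\begin{proposition}\label{prop:amplifier}
There is a constant $C_0$, depending only on the chain, with the following
property. For every sufficiently small $\eps$, one can delete the kicks and add
finitely many auxiliary neurons, with leak rates at least $1$ and rates of exponent
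$1$, so that:
\begin{enumerate}[label=\textnormal{(\roman*)}]
\item the synaptic graph has no cycle, and no chain neuron acts on an auxiliary
neuron;
\item for every initial state and every input intensity with values in $U_\pm$,
the number $Z$ of spikes of the output neuron in $(0,L]$ satisfies
\[
\bigl|\E Z/L-b_\pm\bigr|\leq C_0\eps^2.
\]
\end{enumerate}
\end{proposition}

We call the resulting network the \emph{amplifier}.

\begin{proof}
Constants denoted by $C$ depend only on the chain.

\smallskip
\emph{Step 1: construction.}
Replace each kick $(t_l,\xi_l)$ of neuron $k$ by the current
$\xi_l\eps^{-2}e^{a_k(t_l-r)}\,dr$ on the \emph{window} $[t_l-\eps^2,t_l]$. For
small $\eps$, the windows of each neuron are disjoint and lie in $(0,1]$. If no
spike or input occurs in a window, the potential at its end is the same as with
the kick. We call the chain with these currents the \emph{smoothed chain}.

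Let $F_k(r)$ be the total current received by neuron $k$ up to time $r$. This
function is continuous, vanishes at $0$, and is constant on $[1,\infty)$. The
Weierstrass theorem in the variable $e^{-r}$ gives an integer $R$ and real numbers
$\alpha_{kj}$ such that
\begin{equation}\label{eq:weierstrass}
\sup_{r\geq0}\Bigl|F_k(r)-\sum_{j=1}^R\alpha_{kj}(1-e^{-jr})\Bigr|\leq\eps^2,
\qquad1\leq k\leq n+1.
\end{equation}
For a large integer $m$, we add the following neurons.
\begin{itemize}
\item One \emph{pacemaker}, with leak rate $1$ and constant firing rate $1$.
\item $m$ \emph{triggers}, with leak rate $m^2$ and firing rate $\min\{x,m^2\}$. The
pacemaker excites each trigger with amplitude $m^2$. Each trigger inhibits each
chain neuron with amplitude $m$.
\item For each $1\leq j\leq R$, a group of $m$ \emph{timers of type} $j$, with leak
rate $1$ and firing rate $\min\{x,j\}$. Each trigger excites each timer with
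amplitude $Re^L$. A timer of type $j$ acts on chain neuron $k$ with amplitude
$2|\alpha_{kj}|/m$, by excitation if $\alpha_{kj}>0$ and by inhibition if
$\alpha_{kj}<0$.
\end{itemize}
Property (i) is clear. Below, $o(1)$ refers to $m\to\infty$ with $\eps$ fixed. It
is uniform in the initial state, in $u$, and in the times $s,t\leq L$.

\smallskip
\emph{Step 2: a pacemaker spike restarts the chain.}
Fix $t\leq L$ and condition on the spike times of the pacemaker, which are
independent of all other noise. Suppose that the last one before $t$ is $s$, and
that $s':=s+m^{-3/2}<t$. We claim that, outside an event of probability at most
$(n+1)e^{-s}+o(1)$:
\begin{enumerate}[label=\textnormal{(\alph*)}]
\item no timer fires in $[s,s']$, and no trigger fires in $(s',t]$;
\item every timer and every chain neuron receives an effective trigger spike in
$[s,s']$;
\item all chain potentials vanish at time $s'$.
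\end{enumerate}

The total rate of the timers is at most $R^2m$, which gives the first part of (a).
A trigger receives no input in $(s,t]$. If its potential exceeds $m^2$ at the
midpoint of $[s,s']$, then it has failed to fire at rate $m^2$ since time $s$. This
has probability at most $e^{-\sqrt m/2}$. Otherwise its integrated rate over
$(s',t]$ is at most $e^{-\sqrt m/2}$. The second part of (a) thus fails with
probability at most $2me^{-\sqrt m/2}$.

The triggers are conditionally independent. Each one fires in $[s,s+m^{-2}]$ with
probability at least $\frac12(1-\exp(e^{-1}-1))\geq1/6$. Hence (b) fails with
probability at most $(Rm+n+1)(11/12)^m$.

For (c), choose $x_0$ such that $\phi_k(x_0)\geq1$ for all $k$. A chain neuron stays
above $x_0$ throughout $[0,s]$ with probability at most $e^{-s}$. If it does not,
its potential at time $s$ is at most $x_0$ plus the total excitation received from
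the timers in $[0,L]$. The mean of this excitation is at most
$2L\sum_jj|\alpha_{kj}|$, which does not depend on $m$. So the potential at time
$s$ is at most $m$, except with probability $e^{-s}+o(1)$. Together with (a) and
(b), this gives (c).

\smallskip
\emph{Step 3: the timers reproduce the currents.}
On the event of Step 2, and up to time $t$, each timer has potential at least $R$
from time $s'$ until it fires. A timer of type $j$ therefore fires at the first
point of its Poisson measure after $s'$, and is silent afterwards. These first
points occur after independent exponential delays of parameter $j$, and each is
effective at neuron $k$ with probability $1/2$.

Let $\widetilde F_k(r)$ be the cumulative signed input from the timers to neuron
$k$ during $(s',s'+r]$. By the Glivenko--Cantelli theorem and
\eqref{eq:weierstrass}, outside a further event of probability $o(1)$,
\begin{equation}\label{eq:timers}
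|\widetilde F_k(r)-F_k(r)|\leq2\eps^2,\qquad0\leq r\leq t-s',\quad1\leq k\leq n+1.
\end{equation}

\smallskip
\emph{Step 4: comparison with the driven chain.}
Start the driven chain and the smoothed chain at time $s'$, using the same Poisson
measures and marks as the amplifier. Give them the constant input intensity $0$ in
the case of $U_-$, and $\eps$ in the case of $U_+$. Their external input can differ
from that of the amplifier only if an input point has its height in $U_\pm$. Before
time $t$, this has probability at most $3\eps^2(t-s)$.

Except with probability $C\eps^2$, no Poisson point of a chain neuron or of the
input falls in a window. In that case the driven and the smoothed chain have the
same spikes, and the same potentials outside the windows.

We now compare the smoothed chain with the amplifier, on the event (c). We stop at
the first time after $s'$ at which a trigger fires, the inequality in
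\eqref{eq:timers} fails, the external inputs differ, or a chain neuron fires in
only one of the two systems. Before this time, \eqref{eq:lindley} shows that
corresponding potentials differ by at most $4\eps^2$. The rates are $1$-Lipschitz,
so the last kind of event occurs at rate at most $4(n+1)\eps^2$.

The output rate is bounded and $1$-Lipschitz. Whenever $t-s'$ lies in no window,
we conclude that
\[
\Bigl|\E\bigl[\phi_{n+1}(X_t^{n+1})\mid\text{pacemaker}\bigr]-\lambda_\pm(t-s')\Bigr|
\leq C\bigl(e^{-s}+\eps^2(1+t-s)\bigr)+o(1).
\]
The pacemaker has no spike before $t$ with probability $e^{-t}$, and otherwise
$t-s$ has the density $e^{-r}$ on $(0,t)$. The windows have total length at most
$C\eps^2$, and $\lambda_\pm$ vanishes after time $1$. Taking expectations gives
\[
\bigl|\E\phi_{n+1}(X_t^{n+1})-b_\pm\bigr|\leq C\bigl((1+t)e^{-t}+\eps^2\bigr)+o(1),
\qquad0\leq t\leq L.
\]
For $t\leq1$ this bound is trivial. We integrate over $[0,L]$, divide by
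$L=\eps^{-2}$, and fix $m$ so large that the last term is at most $\eps^2$. This
proves (ii).
\end{proof}

\section{Exponentially long memory under weak interaction}
\label{sec:memory}

Fix $\kappa\geq1$ and $\rho>\overline\rho(\kappa)$. Take the cell of
Lemma~\ref{lem:cell}. Since $\rho G/D>1$, there is an odd $n$ such that
\begin{equation}\label{eq:choice-n}
\rho^2(\rho G/D)^n\geq2560.
\end{equation}
Take the chain of Proposition~\ref{prop:chain}, and put $J=16/\Sigma$ and
$b=(b_++b_-)/2$. By \eqref{eq:response} and Proposition~\ref{prop:amplifier}, we
can fix $\eps\leq1/100$ and an amplifier such that
\begin{equation}\label{eq:separation}
\pm\bigl(\E Z-bL\bigr)\geq\frac{\eps\Sigma L}{3}
\end{equation}
for every initial state and every input intensity with values in $U_\pm$. Add to
the amplifier a \emph{reference neuron}, with leak rate $1$ and constant firing
rate $b$. Let $K_0$ be the number of neurons obtained so far.

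For an integer $K\geq1$, the final network consists of these $K_0$ neurons,
accelerated by the factor $K$, and of a set $\mathcal M$ of $K$ \emph{memory
neurons}. The memory neurons have leak rate $1$ and firing rate $\min\{x,\eps\}$.
Their spikes form the external input of the chain. The output neuron excites each
memory neuron with amplitude $J/K$, and the reference neuron inhibits each of them
with the same amplitude. We write
\[
\overline u(x)=\frac1K\sum_{i\in\mathcal M}\min\{x^i,\eps\}
\]
for their average firing rate.

\begin{lemma}\label{lem:weights}
There are weights, with $q_i=1$ for $i\in\mathcal M$, for which this network
belongs to $\mathfrak N(\kappa,\rho)$.
\end{lemma}

\begin{proof}
Only the second condition in \eqref{eq:rho} needs to be checked. With
$\beta_i=a_iq_i$, it reads
\[
\sum_j\beta_j\,\frac{c_{ij}}{a_j}\leq\rho\beta_i.
\]
Set $\beta_i=1$ on $\mathcal M$. For the chain neurons, set $\beta_k=(\rho/D)^k$ if
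$k\leq n$, and $\beta_{n+1}=\rho\beta_n$. By Proposition~\ref{prop:chain}(i), the
condition holds with equality for the memory neurons and for the chain neurons
$k\leq n$. For the output neuron it reads $J\leq\rho^2(\rho/D)^n$. This follows
from $J\leq2560\,G^{-n}$ and \eqref{eq:choice-n}.

The remaining neurons form an acyclic graph and receive no synapse from the
neurons just treated. We choose their values $\beta_i$ one after another,
postsynaptic neurons first, each large enough.
\end{proof}

The next lemma allows us to treat the endogenous process together with the neutral
environment.

\begin{lemma}\label{lem:balanced}
Let $p\in[0,1]$ and $\delta>0$. In the endogenous process with
$(N_0^j,S_0^j)=(2K,0)$, the probability that $|\theta_j-\frac12|$ ever exceeds
$\delta$ is at most $2e^{-\delta^2K/4}$.
\end{lemma}

\begin{proof}
Let $r_l$ be the value of $S^j/N^j$ when $N^j=l$. Then $r_{2K}=0$ and
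\[
r_{l+1}=\frac{l+2p-1}{l+1}\,r_l+\frac{\chi_{l+1}}{l+1},
\]
where the $\chi_l$ are martingale differences bounded by $2$. We set $\chi_l=0$ if
the corresponding update never occurs. Let $V_l=\sum_{2K<k\leq l}\chi_k/k$. The
coefficients of $r_l$ above lie in $[0,1]$, so summation by parts gives
$|r_l|\leq2\max_{k\leq l}|V_k|$. Hence $|\theta_j-\frac12|\leq\sup_k|V_k|$. Since
$\sum_{k>2K}4/k^2\leq2/K$, the maximal form of Azuma's inequality gives the bound.
\end{proof}

We generate all the memory spikes from one Poisson measure on
$\mathbb R_+\times[0,\eps]$, whose intensity is $K$ times Lebesgue measure. A point
is a spike if its height is at most $\overline u(X_{t-})$. It is assigned to a
neuron by splitting $[0,\overline u(X_{t-})]$ into intervals of lengths
$K^{-1}\min\{X^i_{t-},\eps\}$. On its own time scale, the amplifier then receives
an external input of intensity $\overline u(X_{t-})$.

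For each choice of sign and each $\delta>0$, we define a \emph{constrained
system} by two changes. The input intensity of the amplifier is replaced by its
projection onto $U_\pm$, and every $\theta_j$ is replaced by its projection onto
$[\frac12-\delta,\frac12+\delta]$. All other rules, including the firing of the
memory neurons, are unchanged. For $i\in\mathcal M$, let $F_i(t)$ be the cumulative
signed input received by neuron $i$, before truncation at zero.

\begin{lemma}\label{lem:concentration}
There are $\delta,c>0$ such that the following holds for all large $K$, both in the
neutral and in the endogenous case. In the constrained system, from any initial
state and with probability at least $1-e^{-2cK}$, we have
\begin{equation}\label{eq:drift}
\pm\bigl(F_i(t)-F_i(s)\bigr)\geq2\eps(t-s)-\eps^2
\end{equation}
for all $i\in\mathcal M$ and all $0\leq s\leq t\leq e^{cK}$ with $t-s\leq1$, and
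each such interval $(s,t]$ contains at most $3\eps K$ memory spikes.
\end{lemma}

\begin{proof}
Divide time into blocks of length $L/K$, and fix $i\in\mathcal M$. Let $Y_l$ be the
number of output spikes in the $l$-th block that are effective at $i$, minus the
corresponding number of reference spikes. The increment of $F_i$ over this block
is $JY_l/K$. Let $\Pi_l$ be the number of Poisson points of these two neurons in
the block. Then $|Y_l|\leq\Pi_l$, and $\Pi_l$ is a Poisson variable that is
independent of the past $\mathcal F_{l-1}$ and whose mean does not depend on $K$.

If all signs in the block were fair, \eqref{eq:separation} would give
$\pm\E[Y_l\mid\mathcal F_{l-1}]\geq\eps\Sigma L/6$. Compare the block with this
fair version, using the same starting state, Poisson measures, marks and input
intensity process. The two values of $Y_l$ agree unless a mark used by the
amplifier or by neuron $i$ lies within $\delta$ of $1/2$. This has probability
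$O(\delta)$, uniformly in $K$. By the Cauchy--Schwarz inequality, we can fix
$\delta$ so small that
\[
\pm\E[Y_l\mid\mathcal F_{l-1}]\geq y_0:=\frac{\eps\Sigma L}8=\frac{2\eps L}{J}.
\]

The domination by $\Pi_l$ now gives a constant $C_1$, independent of $K$, such that
\[
\E\bigl[e^{-\vartheta(\pm Y_l-y_0)}\mid\mathcal F_{l-1}\bigr]\leq e^{C_1\vartheta^2},
\qquad0\leq\vartheta\leq1.
\]
For any given run of at most $K/L$ consecutive blocks, Chernoff's bound with a
small fixed $\vartheta$ yields
\[
\Prob\Bigl(\sum_l(\pm Y_l-y_0)\leq-\frac{\eps^2K}{2J}\Bigr)\leq e^{-c_1K}
\]
for some $c_1>0$. After decreasing $c_1$, the Poisson tail gives the same bound, for
large $K$, for two further events. One is $\Pi_l>\eps^2K/(8J)$. The other is that
the Poisson measure of the memory neurons has more than $3\eps K$ points in a given
time interval of length $2$.

Take $c=c_1/4$ and a union bound over the memory neurons, the runs, the blocks and
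the intervals of length $2$ with integer endpoints that meet $[0,e^{cK}]$. There
are $O(K^3e^{cK})$ events, so for large $K$ none of them occurs with probability at
least $1-e^{-2cK}$.

An interval $(s,t]$ of length at most $1$ consists of a run of complete blocks and
at most two incomplete ones. If none of the above events occurs, then
\[
\pm\bigl(F_i(t)-F_i(s)\bigr)\geq2\eps\Bigl(t-s-\frac{2L}K\Bigr)
-\frac{\eps^2}2-\frac{\eps^2}4.
\]
This implies \eqref{eq:drift} for large $K$. The bound on the number of memory
spikes follows as well.
\end{proof}

Let $x^-=0$, and let $x^+$ be equal to $2\eps$ on $\mathcal M$ and to $0$ elsewhere.

\begin{theorem}\label{thm:memory}
Let $\kappa\geq1$ and $\rho>2^{13}\kappa^42^{-\kappa}$. There are
$\eps\in(0,1/100]$, $c>0$ and $K_0\in\mathbb N$ such that, for every sufficiently
large $K$, the network above belongs to $\mathfrak N(\kappa,\rho)$, has $K+K_0$
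neurons and bounded rates, and satisfies
\begin{align*}
\Prob_{x^+}\bigl(\overline u(X_t)\geq\eps-3\eps^2\text{ for all }t\leq e^{cK}\bigr)
&\geq1-e^{-cK},\\
\Prob_{x^-}\bigl(\overline u(X_t)\leq\eps^2\text{ for all }t\leq e^{cK}\bigr)
&\geq1-e^{-cK}.
\end{align*}
Moreover, the laws $\mu_t^\pm$ of $X_t$ started from $x^\pm$ satisfy
\begin{equation}\label{eq:lower}
W_{1,H_*}(\mu_t^+,\mu_t^-)\geq\frac13H(x^+,x^-),\qquad0\leq t\leq e^{cK}.
\end{equation}
These statements hold in the neutral environment. They also hold for the endogenous
process, for every $p\in[0,1]$, if $(N_0^j,S_0^j)=(2K,0)$ for all $j$.
\end{theorem}

\begin{proof}
The network belongs to $\mathfrak N(\kappa,\rho)$ by Lemma~\ref{lem:weights}. We
first consider the constrained systems, on the event of
Lemma~\ref{lem:concentration}.

Take the sign $-$ and start from $x^-$. Leak and resets only lower the potential,
so for $i\in\mathcal M$,
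\[
X_t^i\leq\sup_{0\leq s\leq t}\bigl(F_i(t)-F_i(s)\bigr).
\]
By \eqref{eq:drift}, the increment of $F_i$ is negative over every interval of
length $1$, and at most $\eps^2$ over every shorter interval. Hence
$\overline u(X_t)\leq\eps^2$ for all $t\leq e^{cK}$.

Take the sign $+$ and start from $x^+$. Fix $t\leq e^{cK}$, let $s=(t-1)_+$, and
suppose that $i\in\mathcal M$ does not fire in $(s,t]$. Truncation at zero only
raises the potential, so
\begin{align*}
X_t^i&\geq e^{-(t-s)}X_s^i+\int_{(s,t]}e^{-(t-r)}\,dF_i(r)\\
&=e^{-(t-s)}\bigl(X_s^i+F_i(t)-F_i(s)\bigr)
+\int_s^te^{-(t-r)}\bigl(F_i(t)-F_i(r)\bigr)\,dr\\
&\geq e^{-(t-s)}X_s^i+2\eps\bigl(1-e^{-(t-s)}\bigr)-\eps^2.
\end{align*}
The last expression equals $2\eps-\eps^2$ if $t\leq1$, and is at least
$2(1-e^{-1})\eps-\eps^2$ if $t>1$. In both cases $X_t^i\geq\eps$. At most $3\eps K$
memory neurons fire in $(s,t]$, and therefore $\overline u(X_t)\geq\eps-3\eps^2$.

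For either sign, we have shown that $\overline u(X_t)\in U_\pm$ up to time
$e^{cK}$. The projection of the input intensity is thus never active. Run the true
system with the same Poisson measures. In the neutral case all its sign
probabilities equal $1/2$. In the endogenous case, Lemma~\ref{lem:balanced} shows
that they all stay within $\delta$ of $1/2$, except with probability
$2(K+K_0)e^{-\delta^2K/4}$. Outside these exceptional events, induction over the
Poisson points shows that the true and the constrained system coincide up to time
$e^{cK}$. After decreasing $c$, this proves the two probability bounds.

Finally, $q_i=a_i=1$ on $\mathcal M$. The function $K\overline u$ is therefore
$1$-Lipschitz for $H_*$, and $H(x^+,x^-)=2\eps K$. Since
$0\leq\overline u\leq\eps$, we obtain for large $K$
\[
W_{1,H_*}(\mu_t^+,\mu_t^-)\geq K\bigl(\eps-4\eps^2-2\eps e^{-cK}\bigr)
\geq\frac23\eps K,
\]
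which is \eqref{eq:lower}.
\end{proof}

\begin{corollary}\label{cor:threshold}
For every $\kappa\geq1$,
\[
\frac1{2^\kappa-1}\leq\rho_c(\kappa)\leq\frac{2^{13}\kappa^4}{2^\kappa}.
\]
In particular, $\rho_c(\kappa)^{1/\kappa}\to1/2$ as $\kappa\to\infty$.
\end{corollary}

\begin{proof}
If $\rho<1/A$, every network in $\mathfrak N(\kappa,\rho)$ has
$d_\kappa\geq1/A-\rho$. Theorem~\ref{thm:contraction} and $H_*\leq H_\kappa\leq H$
give \eqref{eq:uniform} with $\omega(t)=e^{-(1/A-\rho)t/2}$. If
$\rho>\overline\rho(\kappa)$, letting $K\to\infty$ in \eqref{eq:lower} shows that
\eqref{eq:uniform} forces $\omega(t)\geq1/3$ for every $t$.
\end{proof}

\begin{corollary}\label{cor:any-rho}
For every $\rho\in(0,1)$ there are arbitrarily large finite networks, with
$g(x)=x$ and bounded rates, that satisfy \eqref{eq:standing} and \eqref{eq:rho},
and hence $d\geq1-\rho$, and for which the conclusions of
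Theorem~\ref{thm:memory} hold.
\end{corollary}

\begin{proof}
Choose $\kappa$ so large that $\overline\rho(\kappa)<\rho$.
\end{proof}

\begin{remark}
The long memory in Corollary~\ref{cor:any-rho} is caused by the reset. Keep all the
parameters, but let a neuron retain its potential when it fires. In any prescribed
environment, the coupling of Section~\ref{sec:contraction} then gives
\[
\mathcal L^\eta_{2,t}H(x,y)\leq-\sum_i(a_iq_i-c_i)|x^i-y^i|\leq-(1-\rho)H(x,y).
\]
Without the reset, the same networks thus contract at rate $1-\rho$, in agreement
with the criterion of \cite{BM}.
\end{remark}

\begin{remark}
The upper bound in Corollary~\ref{cor:threshold} is smaller than $1$ for
$\kappa\geq34$, and we have not optimized its constants. We do not know whether
$\rho_c(\kappa)<1$ for every $\kappa>1$. The construction uses widely separated
leak rates, and $K_0$ of its neurons have parameters proportional to $K$. It does
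not determine the threshold for networks in which all leak rates are equal.
\end{remark}

\end{document}
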